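# The total cost of functional mirror ascent: no schedule makes the softmax surrogate efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

FMA-PG (Vaswani et al., 2022) improves a policy by taking $m$ gradient steps on a surrogate function. Improvement is guaranteed for every $m$ and every parameterization. We ask how many gradient steps are needed in total when $m$ and both step-sizes may be chosen afresh at each iteration, with full knowledge of the MDP. For the softmax surrogate with tabular logits, exact advantages and a uniform start, the worst-case answer is $\exp(H^{1\pm o(1)})$, where $H$ is the effective horizon. This holds at an error as large as $H^{1-o(1)}$. Three actions already force $\exp(H^{\Omega(1)})$ steps under every schedule. The obstruction lies in the mirror map. Raising its temperature by any fixed amount, with matching state weights, keeps the improvement guarantee and makes the total cost polynomial.

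## 1 INTRODUCTION

Many policy gradient (PG) methods evaluate the current policy once and then take several gradient steps on a surrogate. Vaswani et al. (2022) derive such surrogates from mirror ascent on a functional representation of the policy. Their framework, FMA-PG, has a functional step-size $\eta$, a parametric step-size $\alpha$ and an inner-loop length $m$.

For their softmax surrogate, the two extremes of $m$ behave very differently. With $m=1$ the method is softmax PG, which can take doubly exponential time (Li et al., 2021). With $m=\infty$ it is a close relative of natural PG (Asad et al., 2025). One might hope to get the speed of the second at modest cost by running long inner loops only when they are needed. *Can any rule for choosing $\eta$, $\alpha$ and $m$ make the total number of gradient steps polynomial?* We make the following contributions.

**The inner loop as an averaging process**: In Section 3, we represent an inner loop of any length exactly by a doubly stochastic matrix.

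**A lower bound for every schedule**: In Section 4, we show that the answer is no, throughout the step-size range in which FMA-PG guarantees improvement. An upper bound shows that the exponent of $H$ in our result is optimal.

**An efficient instance of FMA-PG**: In Section 5, we temper the mirror map. The new surrogate is concave in the logits and lower-bounds the return for every parameterization. With tabular logits it needs only polynomially many gradient steps.

## 2 PROBLEM FORMULATION

We consider an MDP with $S$ states, at most $K\ge2$ actions per state, rewards in $[0,1]$ and discount $\gamma$. Let $H=1/(1-\gamma)$. The initial state is uniform. We write $J$ for the return and $J^*$ for its maximum. For the policy $\pi_t$ at iteration $t$, let $V_t,Q_t,A_t$ be the value, action-value and advantage functions. Let $d_t$ be the unnormalized discounted state occupancy, so that $1/S\le d_t(s)\le H$.

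The softmax representation with the log-sum-exp mirror map gives the surrogate
$$
\ell_t(\theta)=J(\pi_t)+\sum_s d_t(s)\sum_a\pi_t(a|s)\Big(A_t(s,a)+\frac1{\eta_t}\Big)\log\frac{\pi_\theta(a|s)}{\pi_t(a|s)}. \tag{1}
$$
Iteration $t$ obtains $\theta_{t+1}$ from $\theta_t$ by $m_t$ steps of gradient ascent on $\ell_t$ with step-size $\alpha_t$. Vaswani et al. (2022, Proposition 3 and Theorem 1) prove that $\ell_t(\theta)\le J(\pi_\theta)$ for all $\theta$ if $\eta_t\le1-\gamma$. If moreover $\ell_t$ is $\beta_t$-smooth and $\alpha_t\le1/\beta_t$, then $J(\pi_{t+1})\ge J(\pi_t)$.

We call a sequence $(\eta_t,\alpha_t,m_t)_{t\ge0}$ an *admissible schedule* if it meets these two conditions. It may depend on the MDP in any way, so adaptive rules and stopping criteria are included. The *cost* of $T$ iterations is $W=\sum_{t<T}m_t$.

Unless stated otherwise, the parameterization is tabular: $\pi_\theta(\cdot|s)=\sigma(\theta(s,\cdot))$, where $\sigma$ is the softmax function, and $\theta_0=0$. We write $\operatorname{osc}g=\max g-\min g$, $x_+=\max\{x,0\}$ and $L(p)=\operatorname{diag}(p)-pp^\top$. Logarithms are natural.

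## 3 THE INNER LOOP AS AN AVERAGING PROCESS

The inner loop separates across states. Fix a state with $k\ge2$ actions and logits $\theta$. Put $g_a=\log(1+\eta_tA_t(s,a))$ and $c=\alpha_td_t(s)/\eta_t$. The inner loop at this state is
$$
z^0=\theta,\qquad z^{j+1}=z^j+c\,\big(\sigma(\theta+g)-\sigma(z^j)\big). \tag{2}
$$
The corresponding Hessian block of (1) is $-(d_t(s)/\eta_t)L(\sigma(z))$, and $\sup_p\|L(p)\|=1/2$. The condition on $\alpha_t$ therefore says that $c\le2$ at every such state.

**Proposition 1** (Structure of the inner loop). *Let $\operatorname{osc}g\le\log2$ and $0<c\le2$. Put $p=\sigma(\theta)$, $w^j=z^j-\theta$ and $\mu=cm$. There is a doubly stochastic matrix $P$ such that*
$$w^m_a=\sum_bP_{ab}(g_a-g_b),$$
*and the following hold.*

*(a) $\frac1{32}\min\{1,\mu p_a(1-p_a)\}\le1-P_{aa}\le16\min\{1,\mu p_a\}$.*

*(b) For all $j$, $\sum_aw^j_a=0$. If $g_a\ge g_b$ for all $a\in\mathcal U$ and $b\notin\mathcal U$, then $\sum_{a\in\mathcal U}w_a^j\ge0$.*

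*(c) Let $\mathcal V\subset\mathcal U$ with $|\mathcal U|\ge2|\mathcal V|$, and let $p\ge\rho$ on $\mathcal U$. Then every $a\in\mathcal U$ satisfies*
$$\sum_{b\notin\mathcal V}P_{ab}\ge\min\Big\{\frac14,\frac{\mu\rho^2}{2^{16}k}\Big\}.$$

*(d) If $\theta_a\ge\theta_b$ and $g_a\ge g_b$, then $z^m_a\ge z^m_b$. If also $g_a=\max g$, then*
$$z^m_a-z^m_b\le(\theta_a-\theta_b)e^{w_a^m}+\mu(g_a-g_b).$$

*(e) $\|\log\sigma(z^m)-\log\sigma(\theta+g)\|_\infty\le\exp(-\mu\min_ap_a^2/16)$.*

The proof is in Appendix A. By (a), the logit of an action with probability far below $1/\mu$ is nearly frozen. A schedule can move this threshold from one iteration to the next, but it must move it at all states together.

## 4 THEORETICAL LIMITS OF THE SOFTMAX SURROGATE

Our main result, proved in Appendix B, is that a single MDP defeats all schedules.

**Theorem 1** (Lower bound for every schedule). *There are absolute constants $R_0,H_0,c_0>0$ for which the following hold.*

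*(i) For every $H$ and every integer $R$ with $R_0\le R\le\sqrt{\log H}$, there is an MDP with at most $H$ states and at most $2^R+1$ actions per state on which every admissible schedule satisfies*
$$
J^*-J(\pi_T)\le H^{1-2/\log R}\quad\Longrightarrow\quad W>\exp\big(H^{1-20/\log R}\big).
$$

*(ii) For every $H\ge H_0$, there is an MDP with at most $H$ states and at most three actions per state on which every admissible schedule satisfies*
$$
J^*-J(\pi_T)\le H^{0.9}\quad\Longrightarrow\quad W>\exp(H^{c_0}).
$$

The idea of (i) is as follows. Say that an action has depth $D$ if its logit is $D$ below the leading one. To recover an optimal action from depth $D$, the schedule must enable movement at that depth, and this happens at other states too.

At those states, we keep $2^R$ suboptimal actions tied and then repeatedly make half of the leading ones worse. The sum of the logits is conserved, so each halving lifts the remaining leaders by $\Omega(D)$. This happens whether the inner loops are short or long. The optimal actions there end up at depth $\Omega(RD)$. Thus $N$ obstacles of depth $D$ create $\Omega(N/R)$ obstacles of depth $\Omega(RD)$. Repeating this turns about $H$ shallow obstacles into a few of depth nearly $H$.

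The next result shows that the exponent cannot be improved.

**Theorem 2** (Upper bound with long inner loops). *Let $T\ge2$, $\eta=1/(4H)$, $\alpha=\eta/H$ and $m\ge SHK^2\,16^T\log T$. This schedule is admissible, and in every MDP*
$$J^*-J(\pi_T)\le\frac{16H^2(1+\log K)}{T}.$$

Take $R=\lfloor\sqrt{\log H}\rfloor$. For the MDP size and accuracy in Theorem 1(i), the two theorems show that the worst-case cost of the best schedule is
$$\exp\big(H^{1\pm O(1/\log\log H)}\big).$$
So $H^{1+o(1)}$ policy evaluations suffice, but the number of gradient steps must be nearly exponential.

**Comparison to softmax PG**: Li et al. (2021, Theorem 1) show that softmax PG with a constant step-size $\alpha<(1-\gamma)^2/5$ can need $\alpha^{-1}S^{2^{\Omega(H)}}$ iterations, when $S\gtrsim H^6$. This is the case $m_t\equiv1$, where their bound is stronger than ours. By Theorem 2, no doubly exponential bound holds for general schedules. We borrow three ideas from their construction: a chain with tempting exits, near-ties that are broken by the value of an earlier state, and conservation of the sum of the logits. The repeated halving and the accounting that covers all schedules are new, as far as we know. Slow recovery of suppressed actions is also studied by Mei et al. (2020) and Laroche and Tachet (2022).

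**Comparison to inexact mirror ascent**: Alfano et al. (2023) and Asad et al. (2025) bound suboptimality in terms of the error left by the inner loop. For surrogate (1), Asad et al. prove linear convergence to a neighbourhood that shrinks polynomially in $m$. Their contraction factor depends on the action probabilities and gaps along the run. Theorem 1 shows that no analysis can turn this into a polynomial bound on total cost. The rate in Theorem 2 involves no such run-dependent quantities.

## 5 INSTANTIATING FMA-PG WITH A TEMPERED MIRROR MAP

We now keep the softmax representation and gradient ascent, and change the mirror map. For $\nu\in(0,1]$, let
$$\phi_\nu(z)=(1+\nu)\log\sum_a\exp\Big(\frac{z_a}{1+\nu}\Big).$$
For a policy $\pi=\sigma(z)$, let $\bar\pi=\sigma(z/(1+\nu))$. Give state $s$ the weight $d_t(s)/Z_t(s)$, where $Z_t(s)=\sum_a\bar\pi_t(a|s)^{1+\nu}\in[1/K,1]$. FMA-PG then produces
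$$
\ell^\nu_t(\theta)=J(\pi_t)+\sum_s\frac{(1+\nu)d_t(s)}{Z_t(s)}\sum_a\bar\pi_t(a|s)\Big(\bar\pi_t(a|s)^\nu A_t(s,a)+\frac1\eta\Big)\log\frac{\bar\pi_\theta(a|s)}{\bar\pi_t(a|s)}. \tag{3}
$$
This is a weighted log-likelihood, concave in the logits. Setting $\nu=0$ recovers (1).

**Proposition 2** (Improvement guarantee for the tempered surrogate). *If $\eta\le1/(2KH)$, then $\ell_t^\nu(\theta)\le J(\pi_\theta)$ for every parameterization of the logits and every $\theta$.*

**Theorem 3** (Polynomial total cost). *Let $N=2K+T$. Run FMA-PG on (3) with tabular logits and*
$$\eta=\frac1{2KH},\qquad\alpha=\frac{\eta}{KH},\qquad m\ge32SHKN^{2/\nu}\log(2N^2).$$
*Then every iteration weakly improves the value of every state, and*
$$J^*-J(\pi_T)\le\frac{2KH^2\,(K+4\nu^{-1}\log N)}{T}.$$

Both results are proved in Appendix C. For every fixed $\nu>0$, the cost of reaching error $\varepsilon$ is polynomial in $S,K,H,1/\varepsilon$. Hence (1) is the only member of this family that is not efficient.

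**Connection to other remedies**: Polynomial bounds for softmax policies are known if one adds a log-barrier to the return or uses exact natural gradients (Agarwal et al., 2021), or trains one policy per stage of dynamic programming (Klein et al., 2024). Surrogate (3) needs none of these, and it retains the parameterization-free guarantee. The power transform from $\bar\pi$ to $\pi$ is related to the escort parameterization of Mei et al. (2020), although here it appears only inside the surrogate. For $\nu=1$, the exact update of $\bar\pi$ resembles the log-barrier Prod rule of Zimmert and Marinov (2024).

## 6 CONCLUSION

We determined the total cost of FMA-PG with the softmax surrogate, up to $o(1)$ in the exponent of $H$. No admissible schedule makes it polynomial, whereas tempering the mirror map does.

The results assume exact advantages, and we report no experiments. Theorem 1 is asymptotic and its constants are very large. It does not cover momentum, preconditioning or steps larger than $1/\beta_t$. The exact exponent for a fixed number of actions remains open.

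## Organization of the Appendix

- A: Proofs for Section 3
- B: Proofs for Section 4
- C: Proofs for Section 5

## A Proofs for Section 3

**Proof of Proposition 1.** Let $r^j=g-w^j$. The Jacobian of $\sigma$ is $L(\sigma)$, so (2) gives $r^{j+1}=B_jr^j$ with
$$B_j=I-c\int_0^1L\big(\sigma(\theta+g-ur^j)\big)\,du .$$
The diagonal of $L$ is at most $1/4$ and $c\le2$. Hence $B_j$ is symmetric and doubly stochastic, with diagonal at least $1/2$. Set $P=B_{m-1}\cdots B_0$, so that $w^m=(I-P)g$.

Averaging does not increase oscillation, so $\operatorname{osc}(g-ur^j)\le\log4$. The probabilities in the integral are thus within a factor $4$ of $p$, and
$$cp_ap_b/16\le B_j(a,b)\le16\,cp_ap_b\qquad(a\ne b). \tag{4}$$
The lower bound also holds for $a=b$.

(a) The upper bound follows from $P_{aa}\ge\prod_jB_j(a,a)\ge1-16\mu p_a$. For the lower bound, let $f^j=B_{j-1}\cdots B_0\mathbf 1_{\{a\}}$. This is a probability vector, so $f_b^j\le1-f_a^j$ for $b\neq a$. Therefore
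$$2f_a^{j+1}-1\le(2B_j(a,a)-1)(2f^j_a-1),\qquad0\le2B_j(a,a)-1\le1-cp_a(1-p_a)/8 .$$
It follows that $1-P_{aa}\ge\frac12(1-e^{-\mu p_a(1-p_a)/8})$. Finally, $1-e^{-x/8}\ge\min\{1,x\}/16$.

(b) Let $P'=B_{j-1}\cdots B_0$. Then $\sum_{a\in\mathcal U}(P'g)_a$ is a combination of the entries of $g$ with coefficients in $[0,1]$ that sum to $|\mathcal U|$. It is therefore at most $\sum_{a\in\mathcal U}g_a$, with equality when $\mathcal U$ contains all actions.

(c) Let $f^j=B_{j-1}\cdots B_0\mathbf 1_{\mathcal V}$. Its entries lie in $[0,1]$ and sum to $|\mathcal V|$, so some $b\in\mathcal U$ has $f_b^j\le1/2$. Call $a$ *heavy* if $p_a\ge\rho/(512k)$. Suppose that $f^j\le F$ on the heavy actions, where $F\in[3/4,1]$. For heavy $a$, (4) gives
$$
f_a^{j+1}-F\le-\tfrac14B_j(a,b)+\tfrac14\sum_{l\text{ not heavy}}B_j(a,l)\le-\frac{cp_a\rho}{64}+\frac{cp_a\rho}{128}\le-\frac{c\rho^2}{2^{16}k}.
$$
By induction, $f^m\le\max\{3/4,\,1-\mu\rho^2/(2^{16}k)\}$ on the heavy actions, which include $\mathcal U$.

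(d) If $z_a\ge z_b$, then $0\le\sigma(z)_a-\sigma(z)_b\le(z_a-z_b)/2$. Also $\sigma(\theta+g)_a\ge\sigma(\theta+g)_b$. So each step of (2) preserves $z_a\ge z_b$.

For the second claim, shift $g$ so that $\sigma(\theta+g)_l=p_le^{g_l}$. Put
$$\epsilon=1-p_b/p_a\in[0,\theta_a-\theta_b],\qquad\psi^j=(1-\epsilon)w_a^j-w_b^j,\qquad Z_j=\sum_lp_le^{w_l^j}.$$
Then (2) gives
$$
\psi^{j+1}-\psi^j=cp_b(e^{g_a}-e^{g_b})-\kappa_j(w_a^j-w_b^j),\qquad
\kappa_j=\frac{cp_b}{Z_j}\int_0^1e^{uw_a^j+(1-u)w_b^j}\,du .
$$
By convexity and $p_b\le p_a$, we have $0\le\kappa_j\le\frac c2(\sigma(z^j)_a+\sigma(z^j)_b)\le1$. By (b), $w_a^j\ge0$, so $w_a^j-w_b^j\ge\psi^j$. Moreover $p_b(e^{g_a}-e^{g_b})\le p_ae^{g_a}(g_a-g_b)\le g_a-g_b$. Hence
$$\psi^{j+1}\le(1-\kappa_j)\psi^j+c(g_a-g_b),$$
and $\psi^m\le\mu(g_a-g_b)$. The claim follows from $z^m_a-z_b^m=\theta_a-\theta_b+\epsilon w_a^m+\psi^m$.

(e) Every entry of $B_j$ is at least $c\min_ap_a^2/16$, so $B_j$ multiplies oscillation by at most $1-c\min_ap_a^2/16$. The norm in (e) is at most $\operatorname{osc}r^m$. ∎

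**Lemma 1.** *Under an admissible schedule, $V_t(s)$ and $Q_t(s,a)$ are nondecreasing in $t$.*

*Proof.* Each state's term in (1) starts at zero. It does not decrease during the inner loop, since the step is at most the inverse smoothness. As $A_t+1/\eta_t\ge0$ and $\log x\le x-1$, its final value is at most $d_t(s)\sum_a\pi_{t+1}(a|s)A_t(s,a)$. This sum is therefore nonnegative at every state, and the policy improvement theorem applies. ∎

## B Proofs for Section 4

We prove the two parts of Theorem 1 together in Sections B.1–B.5.

### B.1 The MDP

**Parameters.** The two parts use the following values.

| | $R$ | $\Lambda$ | $\chi$ | $D_0$ | $D_{i+1}/D_i$ |
|---|---|---|---|---|---|
| (i) | given | $2^{14}R$ | $1/\log R$ | $32(\log H)/R$ | $R/16$ |
| (ii) | $2$ | $2^{34}$ | $1/2$ | $(\log H)/10$ | $1.2$ |

Let $I$ be the largest integer with $\Lambda^I\le H^{1-\chi}$. Set
$$N_0=\lfloor H/(16R)\rfloor,\qquad N_i=\Lambda^{I+1-i}\quad(1\le i\le I),\qquad n=\lceil5D_I\rceil,\qquad\lambda=2^{-n},$$
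$$a_i=2^{-i-1},\qquad\delta_i=\frac{a_i}{8RN_i},\qquad\zeta_i=\frac1{32RN_i},\qquad e_{ij}=1-a_i+\frac{(j-1)a_i}{2R}.$$
Note that $e_{i,R+1}=e_{i+1,1}$ and $\delta_{i+1}=2a_i\zeta_{i+1}$.

We take $R_0$ and $H_0$ large. In part (i), $H\ge e^{R_0^2}$ and $\chi\ge2/\log\log H$. In both parts, then, $H^\chi$ exceeds any fixed power of $\log H$. We also have $e^{D_0}\le H^{\chi/2}$, $2^I\le H^{1/14}$ and $2\log H\le D_I\le2H^{1-\chi}\log H$. Consequently
$$
R(I+1)n+R\sum_iN_i\le H/4,\qquad\delta_i\ge H^{-2},\qquad R\lambda\le a_I,\qquad N_i\ge R. \tag{5}
$$

**States and values.** There are two absorbing states with one action each: state $0$ has reward $1/2$, and $\bot$ has reward $0$. The other states form a line $1,\dots,\lfloor H/2\rfloor$ and give no reward. We rescale values as
$$v_t(s)=\frac{2V_t(s)}{H\gamma^s},\qquad q_t(s,a)=\frac{2Q_t(s,a)}{H\gamma^s}.$$
Here $\gamma^s\ge1/2$ and $v_t(0)=1$.

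Every line state $s$ has a *forward* action $\mathsf f$, which moves to $s-1$ and has value $v_t(s-1)$. The other actions are *exits*. We specify an exit by its value $e+\sum_{0<s'<s}\kappa_{s'}v_t(s')$, where the coefficients are nonnegative and sum to at most one. Such an exit moves to $0$ with probability $e\gamma^{s-1}$, to $s'$ with probability $\kappa_{s'}\gamma^{s-s'-1}$, and otherwise to $\bot$. All rescaled values lie in $[0,1]$, and always moving forward achieves $1$.

**Layout.** In increasing order of $s$, the line consists of levels $i=0,\dots,I$ and then a *tail*. Each level has segments $j=1,\dots,R$.

Segment $(i,j)$ begins with $n$ *filter* states, each having one exit of value $e_{ij}$. Let $s_{ij}$ be the last of these, and define the signals
$$Y_{ij}(t)=v_t(s_{ij})-e_{ij},\qquad y_{ij}(t)=Y_{ij}(t)+(R+1-j)\lambda .$$
The segment continues with *gates* $l=1,\dots,N_i$.

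- For $i=0$, gate $l$ has one exit, of value $e_{0j}+2l\delta_0$.
- For $i\ge1$, gate $l$ has an exit $*$ of value $q_*=e_{ij}+2l\delta_i+\zeta_i\sum_{r=1}^Ry_{i-1,r}(t)$. For each $r=1,\dots,R$, it also has a group $G_r$ of $2^{R-r}$ identical exits of value $q_*-\zeta_iy_{i-1,r}(t)$. In part (ii) we omit $G_1$, which leaves three actions.

Each tail state has one exit, of value $1-a_{I+1}$. By (5), the tail contains at least a third of all states. When a state has a single exit, we call that exit $*$.

The gate exits are valid. Substituting $v\equiv0$ gives a constant term of at least $1/2-R\zeta_i\ge0$. Substituting $v\equiv1$ gives a total of at most $e_{ij}+(2N_i+R)\delta_i\le e_{i,j+1}-\delta_i<1$.

### B.2 Basic properties

Fix an admissible schedule. At $t=0$, each filter state halves $v-e_{ij}$, so $Y_{ij}(0)\ge-\lambda$. Lemma 1 and (5) then give, for all $t$,
$$Y_{ij}\ge-\lambda,\qquad(Y_{ij})_+\le y_{ij}\le2a_i. \tag{6}$$

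Let $\underline q_t(s)$ and $\overline q_t(s)=q_t(s,*)$ be the smallest and largest exit values at $s$. By (6), $0\le\zeta_iy_{i-1,r}\le\delta_i$. It follows that
$$\underline q_t(s+1)\ge\overline q_t(s),\quad\text{with margin at least }\delta_i\text{ if }s\text{ or }s+1\text{ is a gate of level }i. \tag{7}$$

Let $f_t(s)=\pi_t(\mathsf f|s)$, and define the *excess* $E_t(s)=(v_t(s-1)-\underline q_t(s))_+$. Since $v_t(s)-\overline q_t(s)\le f_t(s)E_t(s)$, (7) gives
$$E_t(s+1)\le f_t(s)E_t(s),\quad\text{and}\quad E_t(s+1)\le(f_t(s)E_t(s)-\delta_i)_+\ \text{ if }s\text{ is a gate of level }i. \tag{8}$$
In particular, $E_t(s)\le(Y_{ij})_+$ for all $s>s_{ij}$. For $j<R$, this gives $Y_{i,j+1}\le E_t(s_{i,j+1})\le Y_{ij}+\lambda$. Hence
$$y_{i1}\ge y_{i2}\ge\dots\ge y_{iR}\ge0. \tag{9}$$

State $s$ *opens* at the first time $\tau(s)$ at which $E_t(s)>0$. By (8), $\tau$ is nondecreasing in $s$. Let $t_{ij}$ be the opening time of the first state of segment $(i,j)$. Put $t_{i,R+1}=t_{i+1,1}$, and let $t_{I+1,1}$ be the opening time of the first tail state.

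If $T<t_{I+1,1}$, then $v_T\le1-a_{I+1}$ on the tail, and so
$$J^*-J(\pi_T)\ge\tfrac13\cdot\tfrac H4\,a_{I+1}=H2^{-I}/48 .$$
This exceeds the error allowed in Theorem 1, because $2^I\le H^{1/\log R}$ in (i) and $2^I\le H^{1/68}$ in (ii). **From now on we assume that $t_{I+1,1}\le T$ and, for a contradiction, that $W\le e^{D_I}$.**

Put $h_t=\eta_tH/2\le1/2$ and $M_t=\alpha_tm_t/(\eta_tS)$. At a line state, $\eta_tA_t=h_t\gamma^s(q_t-v_t)$. Thus $\operatorname{osc}g\le\log2$, and Proposition 1 applies with $\mu=\mu_t(s)=M_tSd_t(s)\in[M_t,2m_t]$. Whenever $q_a\ge q_b$,
$$\tfrac13h_t(q_a-q_b)\le g_a-g_b\le2h_t(q_a-q_b). \tag{10}$$

Define the *depth* $u_t(s)=\theta_t(s,*)-\theta_t(s,\mathsf f)$, so that $f_t(s)\le1/(1+e^{u_t(s)})$. Before $s$ opens, $*$ is a best action and $\mathsf f$ is a worst action. By Proposition 1(b),
$$\text{on }[0,\tau(s)]:\quad\theta_t(s,*)\text{ is nondecreasing},\quad\theta_t(s,\mathsf f)\text{ is nonincreasing},\quad f_t(s)\le\tfrac12. \tag{11}$$

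At any time, $\mathsf f$ exceeds each exit in value by at most $E_t(s)$, and only $\mathsf f$ can exceed $*$. Since $P_{*\mathsf f}\le1-P_{\mathsf{ff}}$, Proposition 1(a) and (10) give
$$u_{t+1}(s)\ge u_t(s)-64\,h_tE_t(s)\min\{1,\mu_t(s)f_t(s)\}. \tag{12}$$

The argument measures progress by the quantities
$$\Gamma_{ij}(D)=\sum_{t_{ij}\le t<t_{i,j+1}}h_t\,(Y_{ij}(t))_+\min\{1,M_te^{-D}\}.$$
We show that deep gates at level $i$ force $\Gamma_{ij}$ to be large, and that large $\Gamma_{ij}$ force deeper gates at level $i+1$.

### B.3 The cost of passing a segment

**Lemma 2.** *Suppose all gates of level $i$ have depth at least $U$ at time $t_{i1}$. Let $b\ge1$ be an integer and let $U'<U$. Suppose that, at these gates, $f>H^{-2/b}$ implies depth at most $U'$. Then for every $j$,*
$$\Gamma_{ij}(U'_+)\ge\lfloor N_i/b\rfloor\,\frac{U-U'}{256\,b}.$$

*Proof.* Consider a block of $b$ consecutive gates in segment $(i,j)$. Let $s_1$ be its first state and $s'$ the state after its last.

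We first bound occupancies at times $t\le\tau(s')$. By (11), $f_t\le1/2$ at all states $s\ge s'$. Exits enter a line state only if it is some $s_{i'j'}$, and the probabilities of these transitions sum to at most $RN_{i'+1}\zeta_{i'+1}=1/32$. For $s\ge s'$, therefore,
$$d_t(s)\le\frac1S+\Big(\frac12+\frac1{32}\Big)\max_{s''>s}d_t(s'').$$
Downward induction gives $d_t(s)\le3/S$. A gate $s$ is entered only from $s+1$, so $d_t\le(b+3)/S$ inside the block. Thus $\mu_t\le4bM_t$ there.

At time $\tau(s_1)$, all depths in the block are at least $U$, by (11). At time $\tau(s')$, (8) shows that the product of the forward probabilities in the block exceeds $\delta_i\ge H^{-2}$. Some gate $s$ in the block then has $f>H^{-2/b}$.

Between these two times, $(u_t(s)-U')_+$ falls from at least $U-U'$ to zero. It can fall only when $u_t(s)>U'$, and then $f_t(s)\le e^{-U'_+}$. By (12), each decrease is at most
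$$256\,b\,h_t(Y_{ij})_+\min\{1,M_te^{-U'_+}\}.$$
Disjoint blocks use disjoint subintervals of $[t_{ij},t_{i,j+1})$. Summing over $\lfloor N_i/b\rfloor$ blocks proves the lemma. ∎

### B.4 Deepening the next level

Fix a gate at level $i+1\le I$ and consider times $t\le t_{i+1,1}$. Before the gate opens, (9) orders its action values as
$$\mathsf f\le G_1\le\dots\le G_R\le *.$$
By Proposition 1(d), the logits have the same order and are equal within each group. Write $\theta_*(t)$ and $\theta_{\mathsf f}(t)$ for the two extreme logits. Let $x_j(t)\ge0$ be the logit gap between $*$ and $G_j$.

**Lemma 3.** *If the depth of the gate at time $t_{i+1,1}$ is at most $2D_I$, then $x_j(t)\le1$ for all $t\le t_{ij}$.*

*Proof.* For $t<t_{ij}$ we have $Y_{ij}(t)\le0$, so $y_{ij}\le R\lambda$. By (10), $g_*-g_{G_j}\le\lambda$. Proposition 1(d) and $\theta_*\ge0$ give
$$x_j(t+1)e^{-\theta_*(t+1)}\le x_j(t)e^{-\theta_*(t)}+2m_t\lambda .$$
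By (11), $\theta_*\le2D_I$. Hence $x_j(t)\le2W\lambda e^{2D_I}\le2\cdot2^{-5D_I}e^{3D_I}\le1$. ∎

**Lemma 4.** *In part (i), if $\zeta_{i+1}\Gamma_{ij}(D_i)\ge2D_i$ for all $j$, then the gate has depth at least $2D_{i+1}$ at time $t_{i+1,1}$.*

*Proof.* Suppose not, so that Lemma 3 applies. Write $D=D_i$ and $k=2^R+1$. We show that $\theta_*$ rises by at least $D/8$ on each interval $[t_{ij},t_{i,j+1}]$. As $\theta_{\mathsf f}\le0$, the final depth is then at least $RD/8=2D_{i+1}$, a contradiction.

Assume that the rise on interval $j$ is less than $D/8$. Let
$$\mathcal V=\{*\}\cup\bigcup_{r>j}G_r,\qquad\mathcal U=\mathcal V\cup G_j .$$
Then $|\mathcal V|=|G_j|$. By Proposition 1(b), the sum of the logits over $\mathcal U$ is nondecreasing. With Lemma 3, this gives throughout the interval
$$|\mathcal V|\,\big(2\theta_*(t)-x_j(t)\big)\ge2|\mathcal V|\,\big(\theta_*(t_{ij})-1\big).$$
Hence $x_j(t)\le D/4+2$, and every action in $\mathcal U$ has probability at least $\rho=e^{-D/4-2}/k$. Since $D\ge D_0\ge32R$, we have $\rho^2/(2^{16}k)\ge e^{-D}$.

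Every action outside $\mathcal V$ trails $*$ in value by at least $\zeta_{i+1}(Y_{ij})_+$. Proposition 1(c) and (10) now give
$$\theta_*(t+1)-\theta_*(t)\ge\tfrac1{12}\zeta_{i+1}h_t(Y_{ij})_+\min\{1,M_te^{-D}\}.$$
The total rise on the interval is at least $D/6$, contrary to the assumption. ∎

**Lemma 5.** *In part (ii), if $\zeta_{i+1}\Gamma_{ij}(D_i)\ge192D_i$ for $j=1,2$, then the gate has depth at least $1.2D_{i+1}$ at time $t_{i+1,1}$.*

*Proof.* Write $D=D_i$, which is large when $H_0$ is. Suppose the claim fails. Then $u_t<1.44D$ throughout, by (11), and Lemma 3 applies. The three logits sum to zero, so
$$u_t=-\tfrac32\theta_{\mathsf f}(t)+\tfrac12x_2(t). \tag{13}$$

We first show that $u\ge0.98D$ at time $t_{i2}$. Otherwise $f_t(1-f_t)\ge e^{-0.98D}/6\ge e^{-D}$ on $[t_{i1},t_{i2})$. On this interval, (7) shows that $\mathsf f$ trails both exits by at least $\delta_{i+1}\ge\zeta_{i+1}(Y_{i1})_+$. By Proposition 1(a) and (10), $\theta_{\mathsf f}$ falls by at least $\zeta_{i+1}\Gamma_{i1}(D)/96\ge2D$. This contradicts $u_t<1.44D$.

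Since $x_2(t_{i2})\le1$, (11) and (13) give $-\frac32\theta_{\mathsf f}\ge0.97D$ on $[t_{i2},t_{i3}]$. Hence $x_2<0.94D$ there, and the probability $p_*$ of $*$ satisfies $p_*(1-p_*)\ge e^{-0.94D}/9\ge e^{-D}$. Both other actions trail $*$ by at least $\zeta_{i+1}(Y_{i2})_+$. The same estimate shows that $\theta_*$ rises by at least $2D$, again a contradiction. ∎

### B.5 Proof of Theorem 1

At level $0$, apply Lemma 2 with $U=0$, $U'=-1$ and $b=\lceil8\log H\rceil$. Its hypothesis holds because a two-action state with $f>e^{-1/4}$ has depth below $-1$. We obtain
$$
\zeta_1\Gamma_{0j}(D_0)\ge\zeta_1e^{-D_0}\Gamma_{0j}(0)\ge\frac{e^{-D_0}\lfloor N_0/b\rfloor}{2^{13}\,bRN_1}\ge\frac{H^{\chi/2}}{(\log H)^{O(1)}}\ge192D_0 .
$$
So Lemma 4 or Lemma 5 applies to level $1$. We continue by induction on $i\ge1$.

In part (i), use Lemma 2 with $U=2D_i$, $U'=D_i$ and $b=1$. This is allowed since $D_i\ge2\log H$. It gives $\Gamma_{ij}(D_i)\ge N_iD_i/256$. For $i<I$, it follows that $\zeta_{i+1}\Gamma_{ij}(D_i)\ge\Lambda D_i/(2^{13}R)=2D_i$, as Lemma 4 requires.

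In part (ii), use $U=1.2D_i$, $U'=D_i$ and $b=20$. This is allowed since $D_i\ge(\log H)/10$. It gives $\Gamma_{ij}(D_i)\ge2^{-20}N_iD_i$. For $i<I$, it follows that $\zeta_{i+1}\Gamma_{ij}(D_i)\ge2^{-26}\Lambda D_i\ge192D_i$, as Lemma 5 requires.

In both parts we reach $\Gamma_{I1}(D_I)>1$. But $h_tM_t\le m_t$, so $\Gamma_{I1}(D_I)\le We^{-D_I}\le1$. This contradiction shows that $W>e^{D_I}$.

It remains to estimate $D_I$. In (ii), $D_I=1.2^ID_0\ge H^{c_0}$ for some $c_0>0$. In (i), we have $\Lambda^{I+1}>H^{1-\chi}$, $\Lambda^2\le2^{28}\log H$ and $2^I\le H^\chi$. Therefore
$$D_I=2(2^{-18}\Lambda)^{I-1}\log H\ge2^{-9}\,2^{-18I}H^{1-\chi}\ge H^{1-20\chi}.\qquad∎$$

### B.6 Proof of Theorem 2

Here $c=d_t(s)/H\in[1/(SH),1]$ and $\operatorname{osc}g\le\log2$. Each iteration changes probabilities by a factor of at most $4$, so $\pi_t\ge4^{-t}/K$. By Proposition 1(e), for $t<T$,
$$\log\big(1+\eta A_t(s,a)\big)\le\log\pi_{t+1}(a|s)-\log\pi_t(a|s)+1/T. \tag{14}$$

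Fix a deterministic optimal policy $s\mapsto a_s$, with occupancy $d^*$. Define
$$x_t(s)=\frac{V^*(s)-V_t(s)}H,\qquad x'_t(s)=\frac{Q^*(s,a_s)-Q_t(s,a_s)}H=\gamma\,\mathbb E[x_t(s')\mid s,a_s].$$
Both lie in $[0,1]$ and are nonincreasing in $t$. Also $\eta A_t(s,a_s)=(x_t-x_t')/4$.

Let $F(x)=x+x^2$. Convexity and $F(0)=0$ give $F(x'_t(s))\le\gamma\mathbb E[F(x_t(s'))\mid s,a_s]$. The flow equation for $d^*$ then yields
$$
\frac{J^*-J(\pi_t)}H\le\sum_sd^*(s)\big(F(x_t)-F(x_t')\big)=4\sum_sd^*(s)\,\kappa_t(s)\log\big(1+\eta A_t(s,a_s)\big), \tag{15}
$$
where
$$\kappa_t=(1+x_t+x_t')\,\omega\Big(\frac{x_t-x'_t}4\Big),\qquad\omega(u)=\frac u{\log(1+u)}=\int_0^1(1+u)^r\,dr .$$
On $[-1/4,1/4]$ we have $0\le\omega'/\omega\le4/3$, while $1/(1+x+x')\ge1/3$. So $\kappa$ is nondecreasing in both $x$ and $x'$. Hence $\kappa_t(s)$ is nonincreasing in $t$, and it lies in $[0,4]$.

Multiply (14) by $\kappa_t(s)$ and sum by parts, using $-\log\pi_t\ge0$. This gives
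$$\sum_{t<T}\kappa_t(s)\log\big(1+\eta A_t(s,a_s)\big)\le4(1+\log K).$$
Now sum (15) over $t<T$, and use $\sum_sd^*(s)=H$ and the monotonicity of $J(\pi_t)$. ∎

## C Proofs for Section 5

**Proof of Proposition 2.** Let $D_{\phi_\nu}$ be the Bregman divergence of $\phi_\nu$. Since $\pi_t=\bar\pi_t^{1+\nu}/Z_t$, the term of state $s$ in (3) equals
$$d_t(s)\Big[\sum_a\pi_t(a|s)A_t(s,a)(z_a-z_{t,a})-\frac{D_{\phi_\nu}(z,z_t)}{\eta Z_t(s)}\Big].$$
For any logits,
$$\frac{\pi_a}{\bar\pi_a}=\pi_a^{\nu/(1+\nu)}\sum_b\pi_b^{1/(1+\nu)}\le\sqrt K .$$
As $u^\top L(p)u=\frac12\sum_{a,b}p_ap_b(u_a-u_b)^2$, it follows that
$$\nabla^2\phi_0=L(\pi)\preceq KL(\bar\pi)\preceq2K\nabla^2\phi_\nu .$$
Hence $D_{\phi_0}\le2KD_{\phi_\nu}$, and so $D_{\phi_\nu}/(\eta Z_t)\ge HD_{\phi_0}$. State by state, (3) is therefore at most (1) with step-size $1-\gamma$. The latter is at most $J$, by Proposition 3 of Vaswani et al. (2022). ∎

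**Proof of Theorem 3.** In the variable $z/(1+\nu)$, the inner loop is (2) with
$$p=\bar\pi_t,\qquad g=\log(1+\eta\bar\pi_t^\nu A_t),\qquad c=\frac{\alpha d_t(s)}{(1+\nu)\eta Z_t(s)}\in\Big[\frac1{2SHK},1\Big].$$
We have $\sum_ap_ae^{g_a}=1$, and $|\eta A_t|\le1/4$ gives $\operatorname{osc}g\le\log2$. Since $c\le2$, each state's term of (3) stays nonnegative. The state-wise comparison above and the proof of Lemma 1 show that $V_t$ and $Q_t$ are nondecreasing.

Fix $(s,a)$. Write $p_t=\bar\pi_t(a|s)$, $U_t=p_t^{-\nu}\ge1$ and $x_t=\eta A_t(s,a)$. Define the inner-loop error $\xi_t$ by
$$p_{t+1}=p_t(1+x_t/U_t)\,e^{\xi_t}.$$
Taylor's theorem gives $(1+u)^{-\nu}\le1-\nu u+3\nu u^2$ for $|u|\le1/4$. Hence
$$e^{\nu\xi_t}U_{t+1}\le U_t-\nu x_t+3\nu x_t^2/U_t\le U_t+\tfrac12. \tag{16}$$

Let $\xi=1/(2N^2)$. We claim that $U_t\le N$ and $|\xi_t|\le\xi$ for all pairs $(s,a)$ and all $t\le T$. If the errors before time $t$ are at most $\xi$, then (16) gives $U_t\le e^{\xi t}(K+t/2)\le N$. So $\bar\pi_t\ge N^{-1/\nu}$ everywhere. Proposition 1(e) and the choice of $m$ give $|\xi_t|\le\xi$, which completes the induction.

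Rearranging (16) now gives $x_t\le(U_t-U_{t+1})/\nu+3x_t^2/U_t+\xi N$. Since $(U_0-1)/\nu\le K-1$,
$$\sum_{t<T}x_t\le K-\tfrac12+3\sum_{t<T}\frac{x_t^2}{U_t}. \tag{17}$$

For $|u|\le1/4$ we have $\log(1+u)/u\ge4/5$, so
$$\frac{x_t^2}{U_t}\le\frac54\,x_t\big(\log p_{t+1}-\log p_t-\xi_t\big).$$
Because $Q_t$ and $V_t$ are monotone, the sequence $x_t$ has total variation at most $2\eta H\le1/2$. Also $|x_t|\le1/4$ and $|\log p_t|\le\nu^{-1}\log N$. Summation by parts yields
$$\sum_{t<T}\frac{x_t^2}{U_t}\le\frac54\Big(\nu^{-1}\log N+\frac18\Big).$$
With (17), this gives $\eta\sum_{t<T}A_t(s,a)\le K+4\nu^{-1}\log N$.

Finally, the performance difference lemma (Kakade and Langford, 2002) states that $J^*-J(\pi_t)=\sum_sd^*(s)A_t(s,a_s)$. Summing over $t<T$ and using monotonicity proves the bound. ∎
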